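# The Safest Portfolio Beyond the Sample: Minimax Rates for Convex Losses with Pareto Type Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks and insurers estimate extreme quantiles in order to decide which positions to hold. We determine how well this decision can be made from $n$ independent observations. The position ranges over a convex set of dimension $d$, and the loss is convex in the position. All losses have Pareto type tails, with a common index $\alpha>1$ and a relative remainder of order $x^{-\beta}$ that is uniform over positions. Regret is the relative excess of the chosen position's value-at-risk over the lowest attainable one.

For large $n/d$ and every tail probability $p\le d/n$, however small, the minimax regret over such problems has exact order $(d/n)^{2\beta/(\alpha+2\beta)}$ if the remainder bound holds for the joint density. This is the square of the Hall–Welsh rate for estimating a tail, with $n/d$ in place of $n$. If the bound holds only for the distribution function of each position, the exact order is $(d/n)^{\beta/(\alpha+\beta)}$. For $\alpha\le1$ no rule improves on the unsquared rate in the worst case.

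A single rule with a data driven threshold, which needs only bounds on $\alpha$, attains both rates with $d+\log\log n$ in place of $d$. Under the density assumption this extra term cannot be avoided.

## 1 Introduction

A risk manager who computes the value-at-risk of a portfolio usually wants to compare it with that of other portfolios. Safety first investment (Roy 1952), hedging and the design of reinsurance all ask for the position whose loss has the smallest extreme quantile. The relevant probability $p$ is often so low that the data contain no loss of that size.

For a single heavy tailed loss, with
$$P\{L>x\}=ax^{-\alpha}\,[1+O(x^{-\beta})],$$
the measurement problem is well understood. Danielsson and de Vries (1998) extrapolate from the observations above a threshold, using the Hill (1975) estimator and its relatives. They select the threshold by a subsample bootstrap; see also Danielsson, de Haan, Peng and de Vries (2001). They apply the method to given portfolios, and name capital determination and optimal hedging among the next problems.

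The accuracy of such measurements is limited. No estimator of $\alpha$ converges uniformly faster than $n^{-\beta/(\alpha+2\beta)}$ (Hall and Welsh 1984), and extrapolation multiplies this error by a factor that grows like $\log(1/p)$. One might expect a choice among portfolios to inherit both limitations.

We show that it inherits neither, provided $\alpha>1$, the problem is convex and the tail approximation is uniform over positions. With $d$ free portfolio weights and $p\le d/n$, the worst case relative errors are as follows.

| Task | Remainder bounded for | Best possible order |
|---|---|---|
| Choose a position, $\alpha>1$ | the joint density | $(d/n)^{2\beta/(\alpha+2\beta)}$ |
| Choose a position, $\alpha>1$ | each distribution function | $(d/n)^{\beta/(\alpha+\beta)}$ |
| Choose a position, $\alpha\le1$ | either | at least $(d/n)^{\beta/(\alpha+2\beta)}$ |
| Measure the risk of all positions | either | at least $(d/n)^{\beta/(\alpha+2\beta)}$ |

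The first two rates contain no logarithms and do not depend on $p$. They require no smoothness of the loss, no curvature or uniqueness at the optimum, and no bound on the size of positions. They also separate two assumptions that give the same rate for tail index estimation.

The rule never estimates $\alpha$ or the dependence between the assets. It computes, for each position, the sum of the log excesses of its losses over a common threshold. This is the numerator of the Hill estimator. It then draws a position with weights that decrease exponentially in this sum. A difference of two such sums has a variance bounded by the regret plus a bias term. That fact gives the fast rates, and it also gives a test for selecting the threshold.

Extreme value methods for portfolio choice go back at least to Jansen, Koedijk and de Vries (2000). Mainik and Rüschendorf (2010) reduce the limit problem to minimizing the scale $a$ over portfolios. They show that this scale is convex for $\alpha\ge1$, and estimate it through the spectral measure. Deo and Murthy (2020, 2025) and Blanchet, Jorritsma and Zwart (2024) develop scaling laws and extrapolation for optimization at small $p$.

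The closest work is Pardhi and Deo (2026). For a fixed number of assets they prove that a data driven portfolio is asymptotically optimal beyond the sample, and give a central limit theorem for the optimal value. Under regularity conditions they also find that the optimality gap is quadratic in the displacement of the weights caused by extrapolation and robustification. To our knowledge, the minimax rates, their dependence on $d$, and a threshold rule that attains them are new.

Several tools are borrowed. Exponential weighting and its analysis are as in Zhang (2006) and Catoni (2007). The volume comparison is familiar from universal portfolios (Cover 1991; Blum and Kalai 1999). Bounding a variance by a midpoint convexity gap is a device from learning theory (Bartlett, Jordan and McAuliffe 2006). Our criterion is not convex, and it is the Pareto shape that lets us use the gap of another function. The threshold rule follows the principle of Lepski (1990), which is related to the Hill threshold rule of Drees and Kaufmann (1998). The $\log\log n$ lower bound adapts the idea of Carpentier and Kim (2015).

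## 2 Theory

Subsection 2.1 states the assumptions, and subsection 2.2 analyzes the rule at a given threshold. Subsection 2.3 derives the optimal threshold and the minimax rates. Subsection 2.4 estimates the threshold. The last subsection compares choosing with measuring.

### 2.1 Heavy Tailed Losses

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$. Positions $w$ range over a closed convex set $W\subset\mathbb R^d$ with non-empty interior; equality constraints, such as a budget, are eliminated first. The loss $\ell(w,x)$ is known, real valued, jointly measurable and convex in $w$. With $L_w=\ell(w,X)$, value-at-risk and regret are
$$x_p(w)=\inf\{y:P(L_w>y)\le p\},\qquad R_p(w)=\frac{x_p(w)}{\inf_{v\in W}x_p(v)}-1 .$$
Recall that $x_p(w)>y$ if and only if $P(L_w>y)>p$, and that $Eg(L_w)=\int_0^1g(x_p(w))\,dp$.

**Definition 1** Fix $\alpha,\beta>0$ and $B\ge1$, and put $\rho=\beta/\alpha$. Let $a:W\to(0,\infty)$ have bounded sublevel sets and attain its minimum $a^*\in[1/B,B]$. For $w\in W$ and $y>0$ write $\tau=a(w)y^{-\alpha}$.

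*Model I* holds if, for some such $a$,
$$|P(L_w>y)-\tau|\le B\tau^{1+\rho}\qquad\text{whenever }\tau\le1/B. \tag{1}$$

*Model II* holds if there is also a measure $\nu$ on the sample space with $\nu(L_w>1)=a(w)$ and
$$\nu(L_w>sy,\,L_v>sy')=s^{-\alpha}\nu(L_w>y,\,L_v>y')$$
for all $v,w\in W$ and $s,y,y'>0$, such that whenever $\tau\le1/B$,
$$|P(A)-\nu(A)|\le B\tau^{\rho}\,\nu(A)\qquad\text{for all measurable }A\subset\{L_w>y\}. \tag{2}$$

Put $\omega=\rho$ in Model I and $\omega=2\rho$ in Model II.

These models are uniform counterparts of the distribution function and density expansions used by Danielsson and de Vries (1998). Our upper bounds need less. They need only that the relative riskiness of positions is roughly stable throughout the tail.

**Definition 2** Fix $\kappa\ge2$ and $1<\alpha_0\le\alpha_1<\infty$. Let $0<t<1$ and $0\le\varepsilon\le1/2$. Condition $S(t,\varepsilon)$ holds if there are $w^*\in W$ and a convex function $r:W\to[0,\infty)$, with $r(w^*)=0$ and $\{r\le1\}$ bounded, such that $q(p)=x_p(w^*)$ satisfies $q(t)>0$ and
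$$\kappa^{-1}(p/p')^{1/\alpha_1}\le \frac{q(p')}{q(p)}\le\kappa\,(p/p')^{1/\alpha_0},\qquad 0<p'\le p\le t, \tag{3}$$
$$\frac{r(w)}{\kappa}-\varepsilon\le\frac{x_p(w)}{q(p)}-1\le\kappa\, r(w)+\varepsilon,\qquad w\in W,\ 0<p\le t. \tag{4}$$

The condition remains true when $t$ is lowered. We write $L_*$ for $L_{w^*}$. By (4),
$$\sup_{p\le t}R_p(w)\le2\kappa\, r(w)+4\varepsilon. \tag{5}$$

Below, $c$ and $C$ are positive constants that may change from line to line. Under condition $S$ they depend only on $\kappa,\alpha_0,\alpha_1$. In statements about the two models they may also depend on $\alpha,\beta,B$. They never depend on $n,d,p,W,\ell$ or $P$.

**Proposition 1** *Let Model I or II hold with $\alpha\in[\alpha_0,\alpha_1]$. Then for all $t\le c$, condition $S(t,Ct^{\omega})$ holds with $\kappa=2$ and $r=(a/a^*)^{1/\alpha}-1$.*

Proofs that are not given in the text are in Appendix A.

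### 2.2 The Hill Sum Rule

Write $\log_+y=\log\max(y,1)$.

**Definition 3** The *Hill sum* of $w$ at the threshold $u>0$ is
$$H_u(w)=\sum_{i=1}^n\log_+\frac{\ell(w,X_i)}{u}.$$
The position $\hat w_u$ is a draw from the Lebesgue density on $W$ proportional to $\exp\{-\lambda H_u(w)\}$, where $\lambda$ is the constant of Lemma 1 below. If this function is not integrable, $\hat w_u$ is a fixed point of $W$.

Put $M=400\kappa^3\alpha_0/(\alpha_0-1)$. We say that $u$ *matches* $t$ if $Mq(t)\le u\le\kappa Mq(t)$. Under $S(t,\varepsilon)$,
$$\text{every }v\ge Mq(t)\text{ matches }t_v=P(L_*>v/M)\in(0,t]. \tag{6}$$
Indeed, $t_v>0$ because $q$ is unbounded. Also $q(t_v)\le v/M<q(p)$ for $p<t_v$, and letting $p\uparrow t_v$ in (3) gives $v/M\le\kappa q(t_v)$.

**Lemma 1** *There is $\lambda\in(0,1/2]$, depending only on $\kappa,\alpha_0,\alpha_1$, with the following property. Let $S(t,\varepsilon)$ hold, let $u$ match $t$, and put $D_w=\log_+(L_w/u)-\log_+(L_*/u)$. Then for all $w\in W$,*
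$$Ee^{-\lambda D_w}\le\exp\{-ct\min(r(w),1)+Ct\varepsilon\}. \tag{7}$$
*If $r(w)\le1$, then also*
$$Ee^{\lambda D_w}\le\exp\{Ct(r(w)+\varepsilon)\}, \tag{8}$$
$$E[L_w/u;\ L_w>u]\le t/100. \tag{9}$$

Condition $S$ restricts only the marginal laws of the losses, whereas (7) and (8) concern the joint law of two of them. The link is the position halfway between $w$ and $w^*$. If the large losses of two nearly optimal positions differed much, their average would diversify enough to beat the optimum.

**Theorem 1** *Let $S(t,\varepsilon)$ hold and let $u$ match $t$. There is a constant $c_0>0$ such that if $z\ge1$ and*
$$\eta=\varepsilon+\frac{d+z}{nt}\le c_0,$$
*then with probability at least $1-6e^{-z}$,*
$$r(\hat w_u)\le C\eta\qquad\text{and}\qquad\sup_{0<p\le t}R_p(\hat w_u)\le C\eta .$$

**Proof.** Translate so that $w^*=0$. Put $k=nt$, $T=k\eta\ge d+z$ and $\Delta(w)=H_u(w)-H_u(0)$. Let $K_s=\{w\in W:r(w)\le s\}$ and $K=K_1$, and let $|\cdot|$ denote volume. Convexity gives $(s/s')K_{s'}\subset K_s$, so
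$$|K_{s'}|\le(s'/s)^d|K_s|,\qquad 0<s\le s'. \tag{10}$$
These volumes are finite. They are positive because $r$ is bounded on some ball in $W$.

*Step 1: the normalizing constant.* Let $Z=\int_We^{-\lambda\Delta}$. By the Cauchy–Schwarz inequality, $|K_\eta|^2\le Z\int_{K_\eta}e^{\lambda\Delta}$. By (8), the last integral has mean at most $e^{CT}|K_\eta|$. Markov's inequality gives a constant $C_1$ such that, with probability at least $1-e^{-z}$,
$$Z\ge e^{-C_1T}|K_\eta|. \tag{11}$$

*Step 2: remote positions.* Let $\|\cdot\|$ be the norm whose unit ball $\mathcal B$ is the closure of $K-K$. Then $K\subset\mathcal B$. The difference body inequality of Rogers and Shephard (1957) gives $|\mathcal B|\le\binom{2d}{d}|K|\le4^d|K|$.

Put $r_1=2\kappa^2M$ and $\Lambda=2r_1+2$. If $w\in W$ and $\|w\|>r_1$, then $r(w)>r_1$, since $K_{r_1}\subset r_1K$. By (4) we then have $x_t(w)>2u$, and so $P(L_w>2u)>t$.

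Let $N(w)$ count the $i$ with $\ell(w,X_i)>2u$, and define the random sets
$$S_1=\{v\in K:N(v)>k/8\},\qquad S_2=\{v\in W:r_1<\|v\|\le\Lambda,\ N(v)<k/2\}.$$
By (9), the bound just obtained and the binomial Chernoff bounds, a given point belongs to $S_j$ with probability at most $e^{-k/10}$, for $j=1,2$. Since $k\ge(d+z)/c_0$, for small $c_0$ we get
$$E\big(|S_1|+2^d|S_2|\big)\le e^{-k/10}\big(1+(8\Lambda)^d\big)|K|\le e^{-z}|K|.$$
By (9), the event $\#\{i:\ell(0,X_i)>u\}>k/8$ has probability at most $e^{-k/10}$. Also by (9), $P(H_u(0)>k/16)\le e^{k/100-k/16}$. Hence with probability at least $1-3e^{-z}$,
$$|S_1|+2^d|S_2|<|K|,\qquad\#\{i:\ell(0,X_i)>u\}\le k/8,\qquad H_u(0)\le k/16. \tag{12}$$

Assume (12), and take any $w\in W$ with $\|w\|=\Lambda$. The sets $S_1$ and $2S_2-w$ do not cover $K$. So there is $v\in K\setminus S_1$ with $(v+w)/2\notin S_2$. This midpoint lies in $W$ and has norm in $(r_1,\Lambda]$. Convexity of the loss gives
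$$k/2\le N\big((v+w)/2\big)\le N(v)+N(w),$$
so $N(w)\ge3k/8$.

At least $k/4$ observations therefore have both $\ell(0,X_i)\le u$ and $\ell(w,X_i)>2u$. For these observations, convexity gives $\ell(sw,X_i)\ge(1+s)u$ whenever $s\ge1$ and $sw\in W$. Thus
$$\Delta(sw)\ge\frac k4\log(1+s)-\frac k{16}\ge\frac k8\log(1+s).$$
Every point of $W$ outside $\Lambda\mathcal B$ has this form. For small $c_0$ we have $\lambda k/8\ge2d$, and
$$I_\infty=\int_{W\setminus\Lambda\mathcal B}e^{-\lambda\Delta}\le|\Lambda\mathcal B|\,d\int_1^\infty s^{d-1}(1+s)^{-\lambda k/8}\,ds\le(4\Lambda)^d|K|\,2^{-\lambda k/16}. \tag{13}$$
As $\Delta\ge-H_u(0)$, it also follows that $Z<\infty$.

*Step 3: the remaining poor positions.* For an integer $A\ge1$, let $I$ be the integral of $e^{-\lambda\Delta}$ over $\{w\in W\cap\Lambda\mathcal B:r(w)>A\eta\}$. Split this set into the part where $r>1$ and the shells $j\eta<r\le\min((j+1)\eta,1)$. By (7) and (10), with $d\le T$ and $k=T/\eta$,
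$$EI\le e^{CT}\Big\{\sum_{j\ge A}e^{-T[cj-\log(j+1)]}+e^{-T[c/\eta-\log(4\Lambda/\eta)]}\Big\}|K_\eta| .$$
Choose $A$ large and then $c_0$ small. Since $T\ge2$, the right side is then at most $e^{-(C_1+3)T}|K_\eta|$. The same bound holds for the right side of (13), because $|K|\le\eta^{-d}|K_\eta|$. By Markov's inequality, $I\le e^{-(C_1+2)T}|K_\eta|$ with probability at least $1-e^{-z}$.

With probability at least $1-5e^{-z}$, the density in Definition 3 therefore gives the set $\{r>A\eta\}$ mass at most
$$(I+I_\infty)/Z\le2e^{-2T}\le e^{-z}.$$
This proves the bound on $r(\hat w_u)$, and (5) gives the bound on the regret. ∎

**Remark 1** The randomization can be removed. A point of halfspace depth at least $1/(d+1)$ under this density always exists. It lies in every convex set whose complement has smaller mass than that. Since $2e^{-2T}<1/(d+1)$, such a point has the same guarantee.

**Remark 2** The conclusion says that $x_p(\hat w_u)\le(1+C\eta)\,x_p(v)$ for all $v\in W$ and all $p\le t$ at once. Integrating over $p$ gives the same guarantee for expected shortfall.

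### 2.3 Optimal Choice of $u$

In the two models, Theorem 1 balances a bias $t^\omega$ against a stochastic error $d/(nt)$. The resulting order is
$$\varphi_n=\Big(\frac dn\Big)^{\omega/(1+\omega)}=\begin{cases}(d/n)^{\beta/(\alpha+\beta)}&\text{in Model I},\\ (d/n)^{2\beta/(\alpha+2\beta)}&\text{in Model II}.\end{cases}$$

**Theorem 2** *Let $\alpha>1$, $\beta>0$ and $B\ge3^\alpha$, and consider either model.*

*(a) Take $u=(n/d)^{1/(\alpha+\beta)}$ in Model I and $u=(n/d)^{1/(\alpha+2\beta)}$ in Model II. Let $z\ge1$, and let $n/d$ exceed a constant depending on $\alpha,\beta,B,z$. For every $(W,\ell,P)$ in the model, with probability at least $1-6e^{-z}$,*
$$\sup_{p\le d/n}R_p(\hat w_u)\le Cz\,\varphi_n .$$

*(b) For each $d$ there are a cube $W$ and a loss $\ell$, affine in $w$, with the following property. If $n/d\ge C$, then for every rule $\hat w$, randomized or not, there is a law $P$ in the model under which, with probability at least $1/3$,*
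$$\inf_{p\le d/n}R_p(\hat w)\ge c\,\varphi_n .$$

**Proof of (a).** Take $\alpha_0=\alpha_1=\alpha$ and $\kappa=2$. For large $n/d$, Proposition 1 and (6) show that $u$ matches $t=P(L_*>u/M)$. By (1), $t$ lies between two constant multiples of $u^{-\alpha}=(d/n)^{1/(1+\omega)}$. Hence $t\ge d/n$ and $\eta\le Cz\varphi_n\le c_0$, and Theorem 1 applies. ∎

Part (b) applies also to rules that know $\alpha,\beta,B$ and are designed for one particular $p$.

For fixed $d$, the threshold in Model II has the order $n^{1/(\alpha+2\beta)}$ that is optimal for the Hill estimator. The same observations thus yield the square of the estimation error. In Model I the rule uses a threshold of larger order.

### 2.4 Estimation of $u$

In practice one knows neither $\beta$ nor which model holds. Danielsson and de Vries (1998) deal with an unknown target by taking a difference of two statistics with the same limit. We use a difference in a similar spirit: if two positions are both nearly optimal, their Hill sums on fresh data must nearly agree.

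Suppose there are $2n$ observations. Let $U$ be a set of $J$ thresholds, fix $z\ge1$, and put
$$d_+=d+z+\log J.$$
Compute $\hat w_u$ for each $u\in U$ from the first half of the data. Let $H'_v$ denote Hill sums computed from the second half.

**Definition 4** A threshold $u\in U$ is *accepted* if
$$H'_v(\hat w_u)-H'_v(\hat w_v)\le\Gamma d_+\qquad\text{for all }v\in U\text{ with }v>u .$$
Let $\tilde u$ be the lowest accepted threshold, and put $\tilde w=\hat w_{\tilde u}$.

The highest threshold is always accepted, so $\tilde u$ exists.

**Theorem 3** *There is $\Gamma$, depending only on $\kappa,\alpha_0,\alpha_1$, with the following property. Suppose $S(t,\varepsilon)$ holds with $\varepsilon\le d_+/(nt)\le c$, and some $u\in U$ matches $t$. Then with probability at least $1-8e^{-z}$,*
$$\sup_{p\le t}R_p(\tilde w)\le C\,\frac{d_+}{nt}.$$

**Proof.** By Theorem 1, $r(\hat w_u)\le Cd_+/(nt)\le1$ with probability at least $1-6e^{-z}$. Condition on the first half of the data and on all the draws, and assume this bound.

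Put $t_u=t$, and for $v>u$ take $t_v$ from (6). Lemma 1 applies to each pair $(v,t_v)$. Write $\Delta'_v(w)=H'_v(w)-H'_v(w^*)$. Apply Markov's inequality to (7) and (8), allowing failure probability $e^{-z}J^{-2}$ each time, and use $nt_v\varepsilon\le d_+$. With probability at least $1-2e^{-z}$, for all $u',v\in U$ with $v\ge u$,
$$\Delta'_v(\hat w_{u'})\ge c\,nt_v\min\big(r(\hat w_{u'}),1\big)-C_2d_+,\qquad \Delta'_v(\hat w_u)\le C_2d_+ . \tag{14}$$

Take $\Gamma=2C_2$. Then (14) with $u'=v$ shows that $u$ is accepted, so $\tilde u\le u$. If $\tilde u=u$, the required bound on $r(\tilde w)$ already holds. If $\tilde u<u$, then $\tilde u$ passed the test at level $u$, so $\Delta'_u(\tilde w)\le3C_2d_+$. The first inequality in (14) now gives
$$\min\big(r(\tilde w),1\big)\le Cd_+/(nt)<1 .$$
In both cases (5) completes the proof. ∎

**Corollary 1** *Take $\kappa=2$ and $U=\{1,2,4,\dots\}\cap[1,n]$. Let either model hold, with $\alpha\in[\alpha_0,\alpha_1]$ and any $\beta$ and $B$. If $n/d_+\ge C$, then with probability at least $1-8e^{-z}$,*
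$$\sup_{p\le d/n}R_p(\tilde w)\le C\Big(\frac{d+z+\log\log n}{n}\Big)^{\omega/(1+\omega)} .$$

**Proof.** Take $t=c'(d_+/n)^{1/(1+\omega)}$, with $c'$ so small that the bias in Proposition 1 is at most $d_+/(nt)$. For large $n/d_+$ we have $t\ge d/n$, and both $t$ and $d_+/(nt)$ are small. By (1), $q(t)$ has order $t^{-1/\alpha}\le n^{1/\alpha_0}$, so $1\le Mq(t)\le n/2$. Some element of $U$ therefore matches $t$, and Theorem 3 applies. ∎

Estimating the threshold thus costs only a constant factor once $d\ge\log\log n$. In Model II the cost for small $d$ cannot be removed.

**Theorem 4** *Let $\alpha>1$, $B\ge3^\alpha$ and $0<\beta_0<\beta_1$. Consider the problem of Theorem 2(b) with $d=1$. There is $c>0$ such that, for all large $n$ and every rule $\hat w$, there are $\beta\in[\beta_0,\beta_1]$ and a law in Model II with this $\beta$ under which, with probability at least $1/3$,*
$$\inf_{p\le1/n}R_p(\hat w)\ge c\Big(\frac{\log\log n}{n}\Big)^{2\beta/(\alpha+2\beta)} .$$

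Adding coordinates that do not affect the loss gives the same bound for every $d$.

### 2.5 Choosing versus Measuring

The usual analysis of a portfolio rule bounds its regret by the largest error in the estimated risks. The next result shows that no such argument can give Theorem 2(a). It also shows that the restriction $\alpha>1$ is necessary.

**Theorem 5** *Let $\alpha,\beta>0$, $B\ge3^\alpha$, $n/d\ge C$ and $p\le d/n$. Consider the cube and the loss of Theorem 2(b).*

*(a) For every estimator $\hat x(\cdot)$ there is a law in Model II under which, with probability at least $1/3$,*
$$\max_{w\text{ a vertex of }W}\Big|\frac{\hat x(w)}{x_p(w)}-1\Big|\ge c\,(d/n)^{\beta/(\alpha+2\beta)}.$$

*(b) If $\alpha\le1$, then for every rule $\hat w$ there is a law in Model II under which, with probability at least $1/3$,*
$$R_p(\hat w)\ge c\,(d/n)^{\beta/(\alpha+2\beta)}.$$

Model II is contained in Model I, so both bounds hold there as well.

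## 3 Examples and Application

### 3.1 Return Distributions

*Regularly varying densities.* Let the vector $X$ of losses on $d+1$ assets have density $f_0(x)[1+O(|x|^{-\beta})]$ as $|x|\to\infty$. Here $f_0$ is positive and continuous away from the origin, and homogeneous of degree $-\alpha-d-1$. Let the weights $\theta$ sum to one, with unlimited short sales, and take $\nu(dx)=f_0(x)\,dx$.

Then $a(\theta)$ has order $|\theta|^\alpha$, and $\theta^\top x>y$ implies $|x|\ge c\tau^{-1/\alpha}$. So Model II holds for some $B$, which may depend on $d$. The centered multivariate Student-t law has $\beta=2$. With three degrees of freedom and fixed $d$, Theorem 2 gives regret $O_P(n^{-4/7})$. The optimally tuned Hill estimator has an error of order $n^{-2/7}$.

*Common volatility.* Let $L_w=YV_w$, where $Y>0$ has density $\alpha y^{-\alpha-1}[1+O(y^{-\beta})]$ and is independent of the family $(V_w)$, which is convex in $w$. Suppose $a(w)=E(V_w)_+^\alpha$ is as required in Definition 1. Conditioning on $V_w$ gives
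$$|P(L_w>y)-\tau|\le Cy^{-\alpha-\beta}E(V_w)_+^{\alpha+\beta}.$$
So Model I holds if $E(V_w)_+^{\alpha+\beta}\le Ca(w)^{1+\rho}$ for all $w$. If $V_w\le Ca(w)^{1/\alpha}$ almost surely, then $L_w>y$ forces $Y>c\tau^{-1/\alpha}$, and Model II holds. In both cases $B$ depends only on the law of $Y$, on $a^*$ and on these constants, and not otherwise on $d$.

*Elliptical returns.* For non-degenerate centered elliptical returns and weights summing to one, $L_w$ has the law of $\sigma(w)Y$ with $\sigma$ convex. Let $Y$ be regularly varying with index in $(\alpha_0,\alpha_1)$. Potter's bounds give (3) for a fixed small $t$, and (4) holds with $\varepsilon=0$. By Theorem 3, the rule of Corollary 1 then has regret $O_P((d+\log\log n)/n)$, with constants depending on the law of $L_*$. This includes log-Pareto tails, for which the Hill estimator converges only logarithmically.

### 3.2 Value-at-Risk and Capital

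Once a position has been chosen, its capital requirement is a univariate problem. It can be estimated on separate data by the method of Danielsson and de Vries (1998). In Model II with $\alpha>1$, the regret in Corollary 1 is of smaller order than $n^{-\beta/(\alpha+2\beta)}$ whenever $d=o(\sqrt n)$. In that range, not knowing the best portfolio costs less than the minimax error in the tail index of a single known portfolio.

Financial returns are dependent. For a stationary sequence with absolute regularity coefficients $b_m$, the law of $N$ observations spaced $m$ apart is within total variation distance $Nb_m$ of the product law. If $b_m$ decays geometrically, one can keep one observation in every $C\log n$. The upper bounds then hold with an effective sample size of order $n/\log n$ and an added failure probability of at most $1/n$.

## 4 Conclusion

For convex losses with uniformly Pareto type tails and $\alpha>1$, the safest position can be found more accurately than the risks of the positions can be measured. The accuracy does not deteriorate as the probability level moves beyond the sample. We obtained the exact minimax order in $n$ and $d$ under two second order assumptions, and a threshold rule that adapts to both at the cost of a $\log\log n$ term.

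The results have limits. The constants are conservative, and we make no claim about the computational cost of drawing from the density in Definition 3, which need not be log-concave. Our assumptions exclude hedges that change the tail index. We do not know whether the $\log\log n$ term is necessary in Model I.

## A Mathematical Derivations

The following inequality is used twice. Fix $\theta=\min\{2,(1+\alpha_0)/2\}$, so that $1<\theta<\alpha_0$, and put $\psi(y)=(y-1)_+^\theta$.

**Lemma 2** *Let $w,w^*\in W$, $m=(w+w^*)/2$, $u>0$ and $D=\log_+(L_w/u)-\log_+(L_{w^*}/u)$. Then*
$$\cosh D-1\le\frac{2}{\theta(\theta-1)}\big[\psi(L_w/u)+\psi(L_{w^*}/u)-2\psi(L_m/u)\big]. \tag{15}$$

**Proof.** Let $y'\le y$ be the two numbers $L_w/u$ and $L_{w^*}/u$. Since $\ell$ is convex and $\psi$ is non-decreasing, the bracket is at least
$$G=\psi(y)+\psi(y')-2\psi\big((y+y')/2\big)\ge0 .$$
If $y\le1$, then $D=0$ and we are done. Otherwise, raising $y'$ to $\max(y',1)$ leaves $|D|$ unchanged. It does not increase $G$, because $\psi'$ is non-decreasing. So assume $1\le y'\le y$.

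On $(1,y]$ we have $\psi''\ge\theta(\theta-1)y^{\theta-2}\ge\theta(\theta-1)/(yy')$. Therefore
$$G\ge\theta(\theta-1)\frac{(y-y')^2}{4yy'}=\frac{\theta(\theta-1)}2(\cosh D-1).\qquad∎$$

**Proof of Lemma 1.** Put $c_1=(\kappa^2M)^{-\alpha_1}$. Since $u$ matches $t$, (3) gives
$$q(p)>u\ \text{ for }p<c_1t,\qquad\int_0^t\Big(\frac{q(p)}u\Big)^sdp\le\Big(\frac\kappa M\Big)^s\frac{\alpha_0\,t}{\alpha_0-s}\ \text{ for }1\le s<\alpha_0. \tag{16}$$
We also use the elementary bound
$$e^{sx}\le1+sx+2s^2(\cosh x-1),\qquad |s|\le1. \tag{17}$$
It follows from $e^{sx}-1-sx\le s^2(e^{|x|}-1-|x|)$ and $e^{-|x|}\ge1-|x|$.

*The case $r=r(w)\le2\kappa$.* By (4), $x_p(w)\le4\kappa^2q(p)$ for $p\le t$. In particular $x_t(w)\le u$, so only levels $p<t$ contribute to expectations over $\{L_w>u\}$. Now (16) with $s=1$ and the definition of $M$ give (9). Moreover,
$$ED_w=\int_0^t\big[\log_+(x_p(w)/u)-\log_+(q(p)/u)\big]\,dp .$$
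By (4), the ratio $x_p(w)/q(p)$ lies between $(1+r/\kappa)(1-\varepsilon)$ and $1+\kappa r+\varepsilon$. Using the first part of (16) for the lower bound,
$$c_1t\log(1+r/\kappa)-2t\varepsilon\le ED_w\le t(\kappa r+\varepsilon). \tag{18}$$
Here $\log(1+r/\kappa)\ge r/(2\kappa)$.

Put $\Phi(s)=\int_0^t\psi(sq(p)/u)\,dp$. By (16), $0\le\Phi'(s)\le Ct$ for $0<s\le4\kappa^2$. Take expectations in (15). Use the upper bound in (4) for $w$, and the lower bound with $r(m)\ge0$ for $m$. This gives
$$E(\cosh D_w-1)\le C\big[\Phi(1+\kappa r+\varepsilon)+\Phi(1)-2\Phi(1-\varepsilon)\big]\le Ct(r+\varepsilon). \tag{19}$$
Now (17), (18) and (19) give (8). They also give
$$Ee^{-\lambda D_w}\le1-\lambda(ctr-2t\varepsilon)+C\lambda^2t(r+\varepsilon),$$
which implies (7) when $\lambda$ is small enough.

*The case $r(w)>2\kappa$.* Put $h=\log_+(L_*/u)$ and $g=\log_+(2L_*/u)$. By (4), $x_p(w)\ge2q(p)$ for $p\le t$. Also $2q(p)\le u$ for $p>t$. Hence $\log_+(L_w/u)$ is stochastically larger than $g$, and the inequality between geometric and arithmetic means gives
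$$Ee^{-\lambda D_w}\le\tfrac12\big(Ee^{-2\lambda g}+Ee^{2\lambda h}\big).$$
By (16), $Eg-Eh\ge c_1t\log2$, and both $E(\cosh g-1)$ and $E(\cosh h-1)$ are at most $Ct$. By (17), the right side is at most $1-\lambda c_1t\log2+C\lambda^2t$. This again implies (7) for small $\lambda$. ∎

**Proof of Proposition 1.** Take $t$ so small that $2t\le1/B$ and $b=B(2t)^\rho\le1/12$, and let $p\le t$. By (1), $P(L_w>y)\le p$ when $\tau=p/(1+b)$, and $P(L_w>y)>p$ when $p/(1-b)<\tau\le2p$. With $\sigma=a^{1/\alpha}$ and $\alpha>1$, it follows that
$$\big|p^{1/\alpha}x_p(w)/\sigma(w)-1\big|\le b. \tag{20}$$
Let $w^*$ minimize $a$. Then (20) gives (3) with $\kappa=2$.

Expected shortfall has the representation
$$p^{-1}\int_0^px_s(w)\,ds=\min_y\{y+p^{-1}E(L_w-y)_+\}$$
(Rockafellar and Uryasev 2002), so it is convex in $w$. Multiply it by $p^{1/\alpha}$ and let $p\to0$. By (20) with $t=p$, the limit is $\sigma(w)\alpha/(\alpha-1)$. Hence $r=\sigma/\sigma(w^*)-1$ is convex.

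Write $r=r(w)$ and $e=|x_p(w)/q(p)-1-r|$. For (4) it suffices that $e\le r/2+\varepsilon$. By (20), $e\le3b(1+r)$. This settles Model I, with $\varepsilon=3b$. It also gives $e\le r/2$ when $r\ge1$. It remains to show that $e\le r/2+Cb^2$ in Model II when $r\le1$.

Let $D=\log_+L_w-\log_+L_*$. By homogeneity, $\int\psi(L_v)\,d\nu$ equals $a(v)$ times the finite constant $\int_1^\infty\psi'(y)y^{-\alpha}dy$. Lemma 2 with $u=1$, and $a(m)\ge a^*$, give
$$\int D^2\,d\nu\le C\,[a(w)-a^*]\le Ca^*r .$$
The function $D$ vanishes outside a set of $\nu$-measure at most $a(w)+a^*\le Ca^*$. So $\int|D|\,d\nu\le Ca^*\sqrt r$ by the Cauchy–Schwarz inequality. On the other hand,
$$\int|D|\,d\nu=\int_1^\infty\nu\big(\{L_w>y\}\triangle\{L_*>y\}\big)\frac{dy}y=\frac1\alpha\,\nu\big(\{L_w>1\}\triangle\{L_*>1\}\big).$$

Consider the events $A_y=\{L_w>(1+r)y\}$ and $A_y^*=\{L_*>y\}$. Both have $\nu$-measure $\tau=a^*y^{-\alpha}$. Since $\nu(1<L_w\le1+r)=a(w)-a^*\le Ca^*r$, homogeneity and the last two bounds give
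$$\nu(A_y\triangle A^*_y)\le C\tau\sqrt r .$$
The two set differences have equal $\nu$-measure. Applying (2) to each of them,
$$|P(A_y)-P(A^*_y)|\le Cb\,\tau\sqrt r,\qquad\tau\le2t. \tag{21}$$

Regard $F(\tau)=P(A_y)$ and $F^*(\tau)=P(A_y^*)$ as functions of $\tau\in(0,2t]$. By (2), their difference quotients lie in $[1-b,1+b]$. So there are unique $\tau_1,\tau_2<2p$ with $F(\tau_1)=F^*(\tau_2)=p$, and
$$x_p(w)/q(p)=(1+r)(\tau_2/\tau_1)^{1/\alpha}.$$
By (21),
$$(1-b)|\tau_2-\tau_1|\le|F^*(\tau_2)-F^*(\tau_1)|=|F(\tau_1)-F^*(\tau_1)|\le Cb\,\tau_1\sqrt r .$$
Therefore $e\le Cb\sqrt r\le r/2+C'b^2$. ∎

**A family of hedging problems.** All the lower bounds use the following construction, which is valid for every $\alpha>0$. Let $W=[-1/2,1/2]^d$, $X=(Y,I,S)$ and
$$\ell(w,X)=Y(1+Sw_I).$$
This is a liability $Y$ together with $d$ hedging instruments. Let $P(Y>y)=y^{-\alpha}$ for $y\ge1$, and let $I$ be independent of $Y$ and uniform on $\{1,\dots,d\}$.

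The parameters are $\xi\in\{-1,1\}^d$, $\pi\in(0,1]$, $\delta\in[0,1/2]$ and $t\in(0,1)$. Put $s=t^{-1/\alpha}$. Given $(Y,I)$, let $S=0$ with probability $1-\pi$, and $S=\pm1$ with probabilities
$$\frac\pi2\big(1\mp\delta\,\xi_I\,1\{Y>s\}\big).$$
Define $\nu$ in the same way, but give $Y$ the measure $\alpha y^{-\alpha-1}dy$ on $(0,\infty)$ and replace the indicator by one. Then $\nu$ is homogeneous, and
$$a(w)=1-\pi+\frac\pi d\sum_{j=1}^df(\xi_jw_j),\qquad f(v)=\frac{1-\delta}2(1+v)^\alpha+\frac{1+\delta}2(1-v)^\alpha. \tag{22}$$
In particular $2^{-\alpha}\le a\le(3/2)^\alpha$, so $a^*\in[1/B,B]$.

To check the models, note that $L_w>y$ implies $Y>2y/3$. If $\tau\le1/B\le3^{-\alpha}$, then $y\ge3/2$, so only $Y>1$ is involved. There $|dP/d\nu-1|\le2\delta\,1\{S\ne0,\,Y\le s\}$.

If $\tau\le3^{-\alpha}t$, then $y\ge3s/2$, so $P=\nu$ on $\{L_w>y\}$. Otherwise $B\tau^\rho\ge3^{-\beta}t^\rho$. Finally, $\nu(L_w>y,\,S\ne0)\le3^\alpha\pi\tau$. Hence, for a small constant $c_2$,
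$$\text{Model II holds if }\delta\le c_2t^\rho,\qquad\text{Model I holds if }\pi\delta\le c_2t^\rho. \tag{23}$$
The equality of $P$ and $\nu$ in the far tail also gives, for $p<3^{-\alpha}t$,
$$x_p(w)=(a(w)/p)^{1/\alpha},\qquad R_p(w)\ge c\,[a(w)-a^*]. \tag{24}$$

**Proof of Theorem 2(b).** Put $t=(d/n)^{1/(1+\omega)}$. In Model II take $\pi=1$ and $\delta=c_3t^\rho$. In Model I take $\pi=c_3t^\rho$ and $\delta=1/2$. For small $c_3$, (23) holds. In both cases $\pi\delta^2$ is a constant multiple of $t^\omega=\varphi_n$. For large $n/d$, (24) applies to all $p\le d/n$.

We use Assouad's argument (see Tsybakov 2009). If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{nt\pi}d\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3nt\pi\delta^2}d\le\frac1{50},$$
again for small $c_3$. By Pinsker's inequality, their total variation distance is at most $1/10$.

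Let $\phi(w)$ be the fraction of coordinates with $\xi_jw_j\le0$. For any rule and uniformly drawn $\xi$, each coordinate has $\xi_j\hat w_j\le0$ with probability at least $0.45$. So $E\phi(\hat w)\ge0.45$. Since $\phi\le1$, there is a $\xi$ under which
$$P\big(\phi(\hat w)\ge1/10\big)\ge1/3. \tag{25}$$

For $\alpha>1$ the function $f$ is convex, with $f(0)=1$, $f'(0)=-\alpha\delta$ and $f''\le C$ on $[-1/2,1/2]$. Therefore
$$f(v)\ge1-\alpha\delta v,\qquad\min f\le1-c\delta^2. \tag{26}$$
By (22), $a(w)-a^*\ge c\pi\delta^2\phi(w)$. Now (24) and (25) give the claim. ∎

**Proof of Theorem 4.** Take $d=1$, $\pi=1$ and $\xi=1$. Put $m=\lfloor\sqrt{\log n}\rfloor$ and $\zeta=(\log m)/n$. Let $\gamma_0>\dots>\gamma_m$ be equally spaced from $\beta_1/(\alpha+2\beta_1)$ to $\beta_0/(\alpha+2\beta_0)$.

For $1\le j\le m$, let $P_j$ be the law with $t_j=\zeta^{1-2\gamma_j}$ and $\delta_j=c_4\zeta^{\gamma_j}$, where $c_4=3^{-\beta_1}/2$. By the calculation leading to (23), $P_j$ belongs to Model II with the $\beta$ for which $\beta/(\alpha+2\beta)=\gamma_j$. Let $P_0$ be the law with $\delta=0$. It belongs to Model II with $\beta=\beta_1$.

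Let $\mathcal L_j$ be the likelihood ratio of the sample under $P_j$ relative to $P_0$. Then
$$E_0\mathcal L_i\mathcal L_j=\big(1+\delta_i\delta_j\min(t_i,t_j)\big)^n\le\exp\big\{c_4^2\,\zeta^{|\gamma_i-\gamma_j|}\log m\big\}.$$
For $i\ne j$ we have $\zeta^{|\gamma_i-\gamma_j|}\le e^{-c\sqrt{\log n}}$. Hence
$$E_0\Big(\frac1m\sum_{j=1}^m\mathcal L_j-1\Big)^2\le m^{c_4^2-1}+o(1)\to0 .$$
So the average of the laws $P_j^n$ approaches $P_0^n$ in total variation.

Put $\delta_*=\zeta^{\gamma_0}$, so that $\delta_*/\delta_j\to0$ uniformly in $j\ge1$. For large $n$, (24) applies to all these laws and all $p\le1/n$. There are two cases.

If $P_0(\hat w>\delta_*)\ge1/2$, we use $a(w)-a^*\ge cw^2$ under $P_0$. The regret is then at least $c\zeta^{2\gamma_0}$ with probability at least $1/2$.

Otherwise, for large $n$, some $j\ge1$ has $P_j(\hat w\le\delta_*)\ge1/3$. On that event (26) gives
$$a(\hat w)-a^*\ge c\delta_j^2-\alpha\delta_j\delta_*\ge c'\zeta^{2\gamma_j}.$$
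Since $\zeta\sim(\log\log n)/(2n)$, the claim follows in both cases. ∎

**Proof of Theorem 5.** Use the Model II parameters from the proof of Theorem 2(b), so that $\pi=1$ and $\delta=c_3(d/n)^{\beta/(\alpha+2\beta)}$. The derivation of (25) did not use $\alpha>1$. Write $f=f_1-\delta f_2$, where
$$f_1(v)=\tfrac12\big[(1+v)^\alpha+(1-v)^\alpha\big],\qquad f_2(v)=\tfrac12\big[(1+v)^\alpha-(1-v)^\alpha\big].$$

(a) At a vertex $w$, (22) gives $a(w)-a(\xi/2)=2\delta f_2(1/2)\,\phi(w)$. Let $\hat w$ minimize $\hat x$ over the vertices. If every relative error at a vertex is below $c'\delta$, then (24) gives $a(\hat w)-a(\xi/2)\le Cc'\delta$. For small $c'$ this forces $\phi(\hat w)<1/10$. The claim follows from (25).

(b) For $\alpha\le1$, the even function $f_1$ is concave, so it is smallest at $\pm1/2$. For $v\le0$ we therefore have
$$f(v)\ge f_1(1/2)=f(1/2)+\delta f_2(1/2).$$
Thus $a(w)-a^*\ge\delta f_2(1/2)\,\phi(w)$ for every $w\in W$. Now (24) and (25) give the claim. ∎
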